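\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\T}{\Theta}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\tK}{\tilde K}
\DeclareMathOperator{\supp}{supp}

\title{Optimal trade execution and shadow liquidity in order books\\ with time-varying depth and log-convex decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

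\begin{document}
\maketitle

\begin{abstract}
Market depth varies over the day, price impact decays slowly, and impact is concave in volume. We solve the execution problem of a risk-neutral buyer in an order book with all three features. Depth is any positive, continuous, deterministic function of time. The decay kernel is bounded, continuous, strictly decreasing and log-convex, such as $(1+t)^{-\gamma}$. Impact is a power with exponent in $(0,1]$. The problem is in general not convex. Nevertheless the first order condition has exactly one solution, which is the optimal strategy, and a single barrier separates waiting from buying. In discrete time a monotone iteration converges geometrically to the solution. For linear impact and an initially undisturbed book, the model with a trading-dependent spread has the same solution as a manipulation-free zero spread model with a larger ``shadow'' depth. On a time grid the optimal cost is then the value of a semidefinite program. For kernels that are only convex, the barrier and the shadow depth can fail to exist, and computing the optimal cost is NP-hard.
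\end{abstract}

\section{Introduction}

Three empirical findings shape the cost of a large order. Liquidity follows predictable patterns in time \citep{CRS}. The impact of a trade decays like a power of the elapsed time \citep{BGPW}. Impact grows roughly like the square root of volume \citep{Toth}. In this paper we determine optimal execution strategies in a model that has all three features.

The obstacle is a lack of convexity. \citet{FSU14} showed that in an order book without spread, rapidly improving liquidity creates profitable round trips. A spread that widens with trading removes these profits, and the investor then only buys. But the offending round trips are still directions of concavity of the cost function. For linear impact and exponential decay, Fruth, Sch\"oneborn and Urusov reduced the state to a single ratio and proved that one barrier separates a wait region (WR) from a buy region (BR). They pointed out that this reduction depends on both assumptions. For a power law kernel the state is the whole trading history.

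We show that log-convexity of the decay kernel can take the place of convexity of the cost. Our investor is risk-neutral and the unaffected prices are martingales. Depth is deterministic, positive and continuous, and otherwise arbitrary. The kernel is bounded, continuous, strictly decreasing and log-convex, and the impact function is $z^\al$ with $0<\al\le1$. We obtain the following.
\begin{itemize}
\item In discrete and in continuous time, the first order condition has exactly one solution for each order size. It is the unique optimal strategy, and there are no other local minima (Theorem~\ref{thm:main}).
\item After any history of purchases, it is optimal to buy a block at once if and only if the remaining order exceeds a barrier (Theorem~\ref{thm:barrier}). In discrete time, alternating forward and backward passes converge to the solution at a geometric rate that does not depend on the depth (Theorem~\ref{thm:discrete}).
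\item For linear impact and an initially undisturbed book, the models with and without spread are dual. The book can be deepened, at times when the investor does not trade, so that the zero spread model becomes free of manipulation and has the same optimal strategy and cost. This \emph{shadow liquidity} is unique (Theorem~\ref{thm:shadow}). On a grid it gives the optimal cost, to any prescribed number of digits, in polynomial time (Corollary~\ref{cor:sdp}).
\end{itemize}
Log-convexity cannot be weakened to convexity. With linear decay and three dates it can be optimal to wait with small and with large orders, but to buy with intermediate ones (Example~\ref{ex:linear}). For convex kernels, computing the optimal cost is NP-hard (Theorem~\ref{thm:hard}). We do not claim that every kernel that is not log-convex behaves badly.

The closest earlier work is \citet{BF}. They solve the problem with linear impact and exponential decay explicitly, for upper semicontinuous depth. They convexify it by a monotone envelope of the resilience-adjusted depth, so the idea of deepening the book is theirs. Their envelope relies on the factorization of the exponential kernel. Our shadow liquidity is a different object, built from the marginal costs. \citet{AIA} treat nonlinear impact with exponential decay, under conditions on the time dependence of liquidity.

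For general kernels, a second line of research relies on a convex cost. \citet{ASS} and \citet{GSS} show that with constant liquidity and linear impact, convex decreasing kernels give well-behaved optimal strategies. \citet{AN} allow time-dependent kernels and signals, and assume nonnegative definiteness. \citet{YU} note that definiteness can fail when liquidity varies, and restore it by changing the cost. Our form of concave impact follows \citet{AFS} and \citet{HMMW}. \citet{ABDNT} combine it with general kernels and with stochastic signals, which we do not cover. They obtain uniqueness under a monotonicity condition or for large instantaneous costs. \citet{Lee} characterizes absence of manipulation for such models with constant liquidity, and with time-varying exponential decay. We need no definiteness or monotonicity condition and no instantaneous cost.

We borrow several tools. Lemma~\ref{lem:kaluza} adapts a theorem of \citet{Kaluza} to uneven grids. Section~\ref{sec:discrete} uses the method of monotone concave operators \citep{Kras}. Lemma~\ref{lem:chain} is a version of the convexity inequality for Volterra equations \citep{CN,Zacher}. Dividing by a positive solution, as in Lemma~\ref{lem:psi}, is familiar from Picone-type arguments \citep{BO}. The term shadow liquidity is modelled on shadow prices for transaction costs \citep{KMK}.

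Section~\ref{sec:model} describes the model and Section~\ref{sec:prep} collects preparations. Sections~\ref{sec:discrete} and~\ref{sec:cont} treat discrete and continuous time. Section~\ref{sec:zero} contains the duality with the zero spread model. Section~\ref{sec:ex} gives examples and the hardness result, and Section~\ref{sec:concl} concludes.

\section{Model description}\label{sec:model}

\subsection{Order book and price impact}

An investor has to buy $x>0$ shares by time $T>0$. The set $\TT$ of trading times is either $[0,T]$ or a grid $\{0=t_0<\dots<t_N=T\}$. A \emph{strategy} is a finite nonnegative measure $\T$ on $\TT$, with total mass $|\T|$. We write $\cA$ for the set of strategies and $\cA(x)$ for those of mass $x$.

\begin{assumption}[Basic assumptions]\label{ass}
Unless stated otherwise, we assume the following.
\begin{itemize}
\item The inverse depth $K\colon[0,T]\to(0,\infty)$ is deterministic and continuous.
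\item The decay kernel $G\colon[0,\infty)\to(0,1]$ is continuous and strictly decreasing, $G(0)=1$, and $\log G$ is convex.
\item The impact function is $h(z)=z^\al$ with $0<\al\le1$.
\item Earlier purchases have left the displacement $d_t=\int_{(-\infty,0]}G(t-s)\,\nu(ds)$, where $\nu$ is a finite nonnegative measure.
\end{itemize}
\end{assumption}

Admissible kernels include $(1+t/t_*)^{-\gamma}$ with $\gamma,t_*>0$ and all nonconstant mixtures of exponentials $e^{-\rho t}$, $\rho\ge0$. Time-varying resilience, that is, decay $G(\int_s^t\rho_u\,du)$ with integrable $\rho>0$, is covered by the change of time $t\mapsto\int_0^t\rho_u\,du$. Log-convexity means that
\begin{equation}\label{lc}
a\mapsto G(a+c)/G(a)\quad\text{is nondecreasing for every }c\ge0.
\end{equation}
In particular $G(a+c)\ge G(a)G(c)$. Let $-\theta<0$ be the right derivative of $\log G$ at $T$. Then $G(t)\le e^{-\theta(t-s)}G(s)$ for $0\le s\le t\le T$. We also put $\kappa:=G(T)\min K$.

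A block trade walks through the book. To handle blocks and continuous trading together, we use pairs $\tau=(t,r)\in[0,T]\times[0,1]$ in lexicographic order, where $r$ is the executed fraction of the block at time $t$. In integrals, a measure on $[0,T]$ is identified with its product with Lebesgue measure on $[0,1]$. This product has no atoms. The time components of $\tau$ and $\sigma$ are always called $t$ and $s$. The subscripts $t$ and $t+$ stand for $(t,0)$ and $(t,1)$. Supports refer to the measure on $[0,T]$.

The displacement of the ask side and the impact cost of $\T$ are
\begin{equation}\label{DJ}
D_\tau:=d_t+\int_{\sigma<\tau}K_sG(t-s)\,d\T_\sigma,\qquad J(\T):=\int h(D_\tau)\,d\T_\tau .
\end{equation}
For $\al=1$ and exponential $G$ this is the cost function of \citet{FSU14}. If moreover $K$ is constant, it is that of \citet{OW}.

\subsection{Optimization problem}

We study
\begin{equation}\label{U}
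U(x):=\inf_{\T\in\cA(x)}J(\T),
\end{equation}
together with the Lagrangian $J_\la(\T):=J(\T)-\la|\T|$.

The restriction to deterministic purchases is justified as in \citet[Sections 3 and 4]{FSU14}. In the \emph{dynamic spread model} the unaffected quotes $B^u\le A^u$ are $\mathcal H^1$-martingales with deterministic initial values. Purchases are made at $A^u+h(D)$. Sales do not affect $D$ and are made at prices not above $B^u$. Take a bounded adapted strategy with net purchase $x$ and purchasing part $\T$. Integration by parts bounds its expected cost below by $A^u_0x+\mathbb E J(\T)$, with equality if there are no sales. Since $|\T|\ge x$, and since stopping after $x$ shares lowers $J$, we have $J(\T)\ge U(x)$ pathwise. Hence the minimal expected cost is $A_0^ux+U(x)$.

\section{Preparations}\label{sec:prep}

\subsection{Existence and the first order condition}

\begin{lemma}[Existence]\label{lem:exist}
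The cost $J$ is continuous under weak convergence, and $J(\T)\ge\int_0^{|\T|}h(\kappa v)\,dv$. Hence $J$ attains its minimum on $\cA(x)$, and $J_\la$ attains its minimum on $\cA$.
\end{lemma}

\begin{proof}
If $|\T|=x>0$ and $q$ is the quantile function of $\T/x$, then
\[
J(\T)=x\int_0^1h\Big(d_{q(v)}+x\int_0^vK_{q(w)}G\big(q(v)-q(w)\big)\,dw\Big)dv .
\]
This gives the lower bound and continuity at $\T=0$. Weak convergence to a nonzero limit implies convergence of the masses and almost everywhere convergence of the quantile functions, so bounded convergence applies. Finally, the strategies of mass at most a given constant form a weakly compact set.
\end{proof}

For $\T\in\cA$ define
\begin{equation}\label{Ym}
Y_\tau:=\int_{\sigma>\tau}G(s-t)\,h'(D_\sigma)\,d\T_\sigma,\qquad m_t:=h(D_\tau)+K_tY_\tau .
\end{equation}
The integral is finite, because $D_\tau\ge\kappa\,\T\{\sigma<\tau\}$ and $h'$ is integrable at zero. We have
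\begin{equation}\label{jump}
K_t\big(Y_t-Y_{(t,r)}\big)=h(D_{(t,r)})-h(D_t),
\end{equation}
so $m_t$ does not depend on $r$. The pair $(D_t,Y_t)$ is left-continuous and $(D_{t+},Y_{t+})$ is right-continuous. Therefore $m$ is continuous. It is the marginal cost of a share bought at $t$: its price plus its effect on all later purchases.

\begin{definition}[First order condition]
A strategy $\T$ is \emph{$\la$-stationary} if $m\ge\la$ on $\TT$ and $m=\la$ on $\supp\T$. It is \emph{stationary} if this holds for some $\la\in\R$.
\end{definition}

\begin{lemma}[Properties of stationary strategies]\label{lem:foc}\mbox{}
\begin{enumerate}[(a)]
\item Every local minimizer of $J$ on $\cA(x)$, in total variation norm, is stationary. Every minimizer of $J_\la$ on $\cA$ is $\la$-stationary.
\item If $\la\le h(d_T)$, the only $\la$-stationary strategy is $0$. If $\la>h(d_T)$ and $\T$ is $\la$-stationary, then $T\in\supp\T$, $h(D_{T+})=\la$, and $h(d_t)<\la$ on $\supp\T$.
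\item If $\la>h(d_0)$ and $\T$ is $\la$-stationary, then $h(D_\tau)\le\la$ for all $\tau$. For $t<T$ this inequality is strict and $Y_\tau>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\eta\in\cA$ have displacement $D^\eta$. The strategy $\T^\ep=\T+\ep(\eta-\T)$ has displacement $D^\ep=D+\ep(D^\eta-D)$, which is at least $D/2$ for $0<\ep\le1/2$. We have
\[
J(\T^\ep)-J(\T)=\int\big(h(D^\ep)-h(D)\big)d\T+\ep\int h(D^\ep)\,d(\eta-\T).
\]
The first integrand is bounded by a constant times $\ep h'(D/2)$. By dominated convergence and Fubini's theorem, the derivative at $\ep=0$ is $\int m\,d(\eta-\T)$. Both claims follow, the first with $\la=\min_\TT m$.

(b) The zero strategy has $m=h(d)$, so it is $\la$-stationary exactly when $\la\le h(d_T)$. Let $\T\neq0$ be $\la$-stationary, and let $s_0\le s_1$ be the extreme points of its support. Since $Y_{s_0}>0$, we get $h(d_{s_0})<\la$, and $d$ is nonincreasing. Since $Y_{s_1+}=0$, we get $h(D_{s_1+})=\la$. If $s_1<T$, then $m_T=h(D_T)<\la$ because $G$ is strictly decreasing. Hence $s_1=T$.

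(c) As $T\in\supp\T$, we have $Y_\tau>0$ for $t<T$. On the support, $h(D)=\la-KY$. Before the support and across its gaps, $D$ is nonincreasing.
\end{proof}

\subsection{Decay as averaging}

For a log-convex kernel, the displacement before a trade is a weighted average of the displacements after earlier trades and of one number in $[0,d_0]$.

\begin{lemma}[Averaging weights]\label{lem:kaluza}
Let $0=t_0<\dots<t_N=T$, and let $L$ be the lower triangular matrix with entries $G_{ij}:=G(t_i-t_j)$, $j\le i$. Then $L=(I-P)^{-1}$, where $P=(p_{ij})$ is strictly lower triangular and nonnegative. The numbers $p_i:=1-\sum_{j<i}p_{ij}$ satisfy $p_0=1$ and $p_i\ge1-e^{-\theta(t_i-t_{i-1})}$ for $i\ge1$. There are $a_i\in[0,d_0]$ such that, for all $u^-,u^+\in\R^{N+1}$,
\begin{equation}\label{avg}
u_i^+=d_{t_i}+\sum_{j\le i}G_{ij}(u_j^+-u_j^-)\ \text{ for all }i
\quad\Longleftrightarrow\quad
u_i^-=p_ia_i+\sum_{j<i}p_{ij}u_j^+\ \text{ for all }i.
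\end{equation}
\end{lemma}

\begin{proof}
Put $P=I-L^{-1}$. Then $L=I+PL$, that is, $G_{ik}=\sum_{j=k}^{i-1}p_{ij}G_{jk}$ for $k<i$. In particular $p_{i,i-1}=G_{i,i-1}>0$. Let $k<i-1$ and suppose $p_{ij}\ge0$ for $j>k$. By \eqref{lc},
\[
G_{ik}-p_{ik}=\sum_{j=k+1}^{i-1}p_{ij}G_{jk}\le\frac{G_{ik}}{G_{i,k+1}}\sum_{j=k+1}^{i-1}p_{ij}G_{j,k+1}=G_{ik}.
\]
So $P\ge0$ by downward induction. Taking $k=0$ gives $G(t_i)\ge G(t_{i-1})\sum_jp_{ij}$, which is the bound on $p_i$.

Define $a_i$ by $p_ia_i=d_{t_i}-\sum_{j<i}p_{ij}d_{t_j}$. Then $a_0=d_0$, and $a_i\le d_{t_i}$ because $d$ is nonincreasing. For $i\ge1$ and $s\le0$, \eqref{lc} gives
\[
\sum_{j<i}p_{ij}G(t_j-s)\le\frac{G(t_i-s)}{G(t_i)}\sum_{j<i}p_{ij}G(t_j)=G(t_i-s).
\]
Integrating against $\nu$ shows $a_i\ge0$. Multiplying the left side of \eqref{avg} by the invertible matrix $I-P$ gives the right side.
\end{proof}

\section{Discrete time}\label{sec:discrete}

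Let $\TT$ be a grid, write $K_i=K_{t_i}$, and fix $\la>h(d_0)$. We describe a strategy by the gaps $z_i=\la-h(D_{t_i+})$ that it leaves below the level $\la$. The \emph{forward pass} computes the gaps before trading from those after trading:
\[
F_i^\la(z):=\la-\Big(p_ia_i+\sum_{j<i}p_{ij}(\la-z_j)^{1/\al}\Big)^\al\in(0,\la],\qquad z\in[0,\la]^{N+1}.
\]
The \emph{backward pass} decides how much of each gap to use. For $w\in[0,\infty)^{N+1}$ and $i=N,\dots,0$, set
\begin{equation}\label{back}
y_i^+:=\sum_{j>i}p_{ji}y_j^-,\qquad y_i^-:=\max\{w_i/K_i,\,y_i^+\},\qquad H_i(w):=\min\{w_i,\,K_iy_i^+\}.
\end{equation}
Put $S_\la:=H\circ F^\la$ and $\beta:=\min_iF_i^\la(0)/\la\in(0,1]$.

\begin{theorem}[Discrete time: construction and comparison]\label{thm:discrete}
Let $\la,\la'>h(d_0)$.
\begin{enumerate}[(a)]
\item There is exactly one $\la$-stationary strategy. Its gap vector $z^\la$ is the only fixed point of $S_\la$, and the iterates of $S_\la$ satisfy
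\begin{equation}\label{rate}
\big(1-(1-\beta)^k\big)z^\la\le S_\la^k(0)\le z^\la,\qquad k\ge1.
\end{equation}
\item We have
\begin{equation}\label{comp}
z^\la\ge\min\Big\{1,\frac{\la-h(d_0)}{\la'-h(d_0)}\Big\}\,z^{\la'}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For any strategy put $z_i=\la-h(D_{t_i+})$, $w_i=\la-h(D_{t_i})$, $y_i^-=Y_{t_i}$, $y_i^+=Y_{t_i+}$ and $\omega_i=(w_i-z_i)/K_i\ge0$. By \eqref{Ym} and \eqref{jump},
\[
y^-=L^\top\omega,\qquad y^+=y^--\omega=P^\top y^-,\qquad m_{t_i}-\la=K_iy_i^+-z_i .
\]
So the strategy is $\la$-stationary if and only if $z_i=\min\{w_i,K_iy_i^+\}$ for all $i$. In that case $z\in[0,\la]^{N+1}$ by Lemma~\ref{lem:foc}(c), and $w=F^\la(z)$ by \eqref{avg}. Moreover $K_iy_i^-=K_iy_i^++w_i-z_i=\max\{w_i,K_iy_i^+\}$. Hence $z=S_\la(z)$.

Conversely, let $z$ be a fixed point and $w=F^\la(z)$. Then $w\ge z$, so the trades
\begin{equation}\label{trades}
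\T\{t_i\}:=\big((\la-z_i)^{1/\al}-(\la-w_i)^{1/\al}\big)/K_i
\end{equation}
are nonnegative. By \eqref{avg} this strategy has the gaps $w$ and $z$. The vectors in \eqref{back} satisfy $(I-P^\top)y^-=\omega$, so they are its values of $Y$. Thus fixed points and $\la$-stationary strategies correspond one to one. By Lemmas~\ref{lem:exist} and~\ref{lem:foc}(a), a fixed point $z$ exists.

The map $H$ is nondecreasing and positively homogeneous. The number $\la-F_i^\la(z)$ is the $L^{1/\al}$-norm of $(h(a_i),\la-z_0,\dots,\la-z_{i-1})$ under the probability weights $(p_i,p_{i0},\dots,p_{i,i-1})$. Hence $F^\la$ is nondecreasing and concave. For $r\in[0,1]$ it follows that
\[
F^\la(rz)\ge rF^\la(z)+(1-r)F^\la(0)\ge\big(r+(1-r)\beta\big)F^\la(z),
\]
and so $S_\la(rz)\ge(r+(1-r)\beta)z$. Induction gives \eqref{rate} for every fixed point. Therefore the fixed point is unique.

(b) Let $r$ be the factor in \eqref{comp} and $c:=\la-r\la'$. Then $c\ge(1-r)h(d_0)\ge0$, so $h(a_i)\le rh(a_i)+c$. If $z\ge rz'$, then also $\la-z_j\le r(\la'-z_j')+c$. Minkowski's inequality gives
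\[
\la-F_i^\la(z)\le r\big(\la'-F_i^{\la'}(z')\big)+c .
\]
This says $F^\la(z)\ge rF^{\la'}(z')$, and hence $S_\la(z)\ge rS_{\la'}(z')$. Start from $z=z'=0$, iterate, and use \eqref{rate}.
\end{proof}

Once $P$ is known, one step of the iteration takes $O(N^2)$ operations, and \eqref{trades} returns the trades. The number $\beta$ does not depend on $K$. For $d=0$ and an equidistant grid, $\beta\ge1-e^{-\al\theta T/N}$. For $h(d_T)<\la\le h(d_0)$ one first deletes the dates with $h(d_{t_i})\ge\la$, which are unused by Lemma~\ref{lem:foc}(b). By the next theorem, the level belonging to a given order size can be found by bisection.

\section{Continuous time}\label{sec:cont}

The results of this section are needed for $\TT=[0,T]$, but statements and proofs apply to grids as well.

\subsection{Uniqueness and sufficiency of the first order condition}

\begin{theorem}[Solution of the execution problem]\label{thm:main}
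Let Assumption~\ref{ass} hold.
\begin{enumerate}[(a)]
\item For each $\la\in\R$ there is exactly one $\la$-stationary strategy $\T^\la$. It is the unique minimizer of $J_\la$.
\item For each $x>0$ there is exactly one stationary strategy $\T^{\la(x)}$ in $\cA(x)$. It is the unique optimal strategy and the only local minimizer in \eqref{U}.
\item The map $x\mapsto\la(x)$ is an increasing homeomorphism from $(0,\infty)$ onto $(h(d_T),\infty)$, and $U'(x)=\la(x)$. In particular $U$ is strictly convex.
\end{enumerate}
\end{theorem}

The plan is as follows. Given a stationary strategy, we change the depth outside its support until the marginal cost equals $\la$ at all times. This leaves its cost unchanged and does not raise the cost of any competitor. We then show that the strategy wins even in the modified book.

\begin{lemma}[Shadow liquidity]\label{lem:shadow}
Let $\la>h(d_0)$, let $\T$ be $\la$-stationary, and put $Z:=\la-h(D)$. There is a continuous function $\tK\colon[0,T]\to(0,\infty)$ with
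\[
Z_\tau=\tK_tY_\tau\ \text{ for all }\tau,\qquad \tK=K\ \text{ on }\supp\T,\qquad\tK\le K\ \text{ on }\TT .
\]
\end{lemma}

\begin{proof}
Set $\tK=K$ on the support, and $\tK_t=Z_t/Y_t=K_t-(m_t-\la)/Y_t$ elsewhere. By Lemma~\ref{lem:foc} only continuity remains to be shown. It is clear off the support. Near a point $t<T$ of the support, $Y$ is bounded away from zero and $m-\la$ tends to zero. The same holds at $T$ if $\T\{T\}>0$.

Otherwise $T$ is not isolated in the support. Then any $t\notin\supp\T$ close to $T$ lies in a gap $(a,b)$ of the support, and $a,b\to T$ as $t\to T$. We have $Z_{a+}\le Z_t\le Z_b$, and \eqref{lc} gives $G(b-t)Y_b\le Y_t\le Y_{a+}/G(t-a)$. Therefore
\[
K_aG(t-a)\le\tK_t\le K_b/G(b-t),
\]
and $\tK_t\to K_T$.
\end{proof}

We compare two displacements $u$ and $v$ by the following function. For $\al=1$ we read $h(z)=z$ on all of $\R$. Given $\ell>h(d_0)$, let
\[
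\Psi(u,v):=\frac1{\ell-h(u)}\int_u^v\big(h(z)-h(u)\big)dz\ \ge0 .
\]
Its domain is $[0,\ell^{1/\al})\times[0,\ell^{1/\al}]$ if $\al<1$, and $[0,\ell)\times\R$ if $\al=1$. Its partial derivatives are
\begin{equation}\label{partials}
\Psi_u=\frac{h'(u)\,\big(\Psi-(v-u)\big)}{\ell-h(u)},\qquad\Psi_v=\frac{h(v)-h(u)}{\ell-h(u)}.
\end{equation}
We also need the remainder
\[
R_\ell(u,v):=\min_{0\le a\le d_0}\Big\{\Psi(u,v)-2\Psi\Big(\frac{u+a}2,\frac{v+a}2\Big)\Big\},
\]
which is continuous in $(\ell,u,v)$. The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}[Convexity]\label{lem:psi}
The function $\Psi$ is jointly convex. Moreover $R_\ell\ge0$, and $R_\ell(u,v)>0$ for $u\ne v$.
\end{lemma}

\begin{lemma}[Chain inequality]\label{lem:chain}
Let $\T\in\cA$ and $\ell>\sup h(D)$. Let $\mu$ be a finite signed measure on $[0,T]$ and $E_\tau=d_t+\int_{\sigma<\tau}G(t-s)\,d\mu_\sigma$. If $\al<1$, assume $\mu\ge0$ and $\ell>\sup h(E)$. Then $X:=(D,E)$ satisfies, for every $\tau$,
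\begin{equation}\label{chain}
\Psi(X_\tau)+\theta\int_0^tG(t-s)R_\ell(X_s)\,ds\le\int_{\sigma<\tau}G(t-s)\big[\Psi_u(X_\sigma)K_s\,d\T_\sigma+\Psi_v(X_\sigma)\,d\mu_\sigma\big].
\end{equation}
\end{lemma}

\begin{proposition}[Verification]\label{prop:ver}
Let $\la$, $\T$ and $\tK$ be as in Lemma~\ref{lem:shadow}. Let $\eta$ be a finite signed measure on $[0,T]$, with displacement $E_\tau=d_t+\int_{\sigma<\tau}\tK_sG(t-s)\,d\eta_\sigma$ in the shadow book. If $\al<1$, assume $\eta\ge0$ and $h(E)\le\la$. Then
\begin{equation}\label{ver}
\int\big(h(E)-\la\big)d\eta-J_\la(\T)\ \ge\ \theta\int_0^TY_sR_\la(D_s,E_s)\,ds\ \ge\ 0 .
\end{equation}
If the left side is zero, then $\eta=\T$ on $[0,T)$.
\end{proposition}

\begin{proof}
Let $\ep>0$. Apply Lemma~\ref{lem:chain} with $\ell=\la+\ep$ and $d\mu=\tK\,d\eta$. Integrate \eqref{chain} in $\tau$ against $h'(D)\,d\T$ plus a point mass $\ep/K_T$ at $(T,1)$. By Fubini's theorem, the kernel on the right becomes $Y_\sigma+\ep G(T-s)/K_T$. Put $\chi_s:=\tK_sG(T-s)/K_T$ and
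\[
w^\ep_\sigma:=\frac{\tK_s\big(Y_\sigma+\ep G(T-s)/K_T\big)}{Z_\sigma+\ep}=1+\frac{\ep(\chi_s-1)}{Z_\sigma+\ep}.
\]
We insert \eqref{partials}, use $\tK=K$ on $\supp\T$, and drop the nonnegative terms that the point mass produces on the left. This gives
\begin{align}
\theta\int_0^TY_sR_{\la+\ep}(D_s,E_s)\,ds\le{}&\int(w^\ep-1)\,\Psi(D,E)\,h'(D)\,d\T\notag\\
&+\int w^\ep\big(h(E)-h(D)\big)d\eta-\int w^\ep(E-D)\,h'(D)\,d\T .\label{three}
\end{align}
The function $\chi$ is continuous with $\chi_T=1$, and $Z>0$ before $T$. So $w^\ep\to1$ boundedly at every point as $\ep\to0$.

The first term on the right of \eqref{three} tends to zero. Indeed, put $V_\tau:=\int_{\sigma>\tau}h'(D)\,d\T$. On the support we have $Z=KY\ge\kappa V$. Also $\Psi(D,E)\le C/(Z+\ep)$ with $C$ independent of $\ep$. So the term is bounded in absolute value by
\[
C\int|\chi_t-1|\,\frac{\ep}{(\kappa V_\tau+\ep)^2}\,h'(D_\tau)\,d\T_\tau .
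\]
Fix $\delta>0$. On $\{t\le T-\delta\}$ the function $V$ is bounded away from zero, so this part of the integral tends to zero. The image of $h'(D)\,d\T$ under $V$ is Lebesgue measure on an interval, and $\int_0^\infty\ep(\kappa v+\ep)^{-2}dv=1/\kappa$. Hence the remaining part is at most $C\kappa^{-1}\sup_{t>T-\delta}|\chi_t-1|$, which tends to zero with $\delta$.

For the last term, Fubini's theorem gives
\[
\int(E-D)\,h'(D)\,d\T=\int\tK Y\,d(\eta-\T)=\int\big(\la-h(D)\big)\,d(\eta-\T).
\]
So the right side of \eqref{three} converges to the left side of \eqref{ver}. Fatou's lemma yields \eqref{ver}.

If the left side of \eqref{ver} vanishes, then $D_t=E_t$ for almost every $t$ by Lemma~\ref{lem:psi}. Integrating in $t$ shows that $G*f=0$ on $[0,T]$, where $f(t)=\int_{[0,t]}\tK\,d(\eta-\T)$. By the theorem of \citet{Titch}, if the convolution of two integrable functions vanishes on $[0,T]$ and one of them has $0$ in its support, the other vanishes almost everywhere on $[0,T]$. So the right-continuous function $f$ is zero on $[0,T)$. Since $\tK>0$, the last claim follows.
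\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By Lemmas~\ref{lem:exist} and~\ref{lem:foc}, $J_\la$ has a minimizer $\eta$, every minimizer is $\la$-stationary, and we may assume $\la>h(d_T)$. Let $\T$ be any $\la$-stationary strategy. We show $\T=\eta$.

Let $s_0$ be the first point of $\supp\T\cup\supp\eta$, and suppose $s_0<T$. By Lemma~\ref{lem:foc}(b), $h(d_{s_0})<\la$. Moving the initial time to $s_0$ preserves Assumption~\ref{ass}, so we may assume $h(d_0)<\la$. Let $\tK$ be the shadow of $\T$, and let $E$ be the displacement of $\eta$ under $\tK$. Since $\tK\le K$ on $\TT$, Lemma~\ref{lem:foc}(c) gives $h(E)\le h(D^\eta)\le\la$. By Proposition~\ref{prop:ver},
\[
J_\la(\T)\le\int\big(h(E)-\la\big)d\eta\le J_\la(\eta)\le J_\la(\T).
\]
Hence $\eta=\T$ on $[0,T)$. This is trivially true also if $s_0=T$. The final blocks agree because $h(D_{T+})=\la$ for both strategies.

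(b) An optimal strategy exists and is stationary. Any stationary $\T\in\cA(x)$ is the unique minimizer of some $J_\la$, and hence the unique minimizer of $J$ on $\cA(x)$. Local minimizers are stationary by Lemma~\ref{lem:foc}(a).

(c) The map $\la\mapsto|\T^\la|$ takes $(h(d_T),\infty)$ onto $(0,\infty)$. It is injective, by (b) and because a nonzero stationary strategy determines its level. Adding the inequalities $J_\la(\T^\la)\le J_\la(\T^{\la'})$ and $J_{\la'}(\T^{\la'})\le J_{\la'}(\T^\la)$ shows that it is increasing. So it is a homeomorphism. Finally, (a) gives $U(x')-U(x)\ge\la(x)(x'-x)$ for all $x,x'>0$, and therefore $U'(x)=\la(x)$.
\end{proof}

\subsection{WR-BR structure}

Let $b(x):=\T^{\la(x)}\{0\}$ be the block that is optimally bought at once. Since $\nu$ can describe any history of purchases, the next result applies at every trading time before $T$.

\begin{theorem}[WR-BR structure]\label{thm:barrier}
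Let Assumption~\ref{ass} hold. The function $b$ is continuous on $(0,\infty)$. There is a barrier $c(d)\in[0,\infty]$ such that $b(x)=0$ for $x\le c(d)$, while $b$ is positive and strictly increasing on $(c(d),\infty)$. Moreover $c(ad)=a\,c(d)$ for $a>0$.
\end{theorem}

For exponential decay $d=d_0G$, so the barrier is a threshold for the ratio $x/d_0$. With $\al=1$ this is the structure found by \citet{FSU14}.

\begin{proof}
For $\la>h(d_0)$ let $\zeta(\la):=\la-h(D^\la_{0+})$, where $D^\la$ is the displacement of $\T^\la$. We claim that \eqref{comp} holds for $\zeta$. On a grid this is Theorem~\ref{thm:discrete}(b).

For $\TT=[0,T]$, let $\T^{\la,N}$ minimize $J_\la$ on the equidistant grid with $N$ steps. The masses are bounded by Lemma~\ref{lem:exist}. Rounding $\T^\la$ to the grid and using the continuity of $J$ shows that every weak limit point minimizes $J_\la$ on $[0,T]$. So $\T^{\la,N}\to\T^\la$ by Theorem~\ref{thm:main}. Let $t\in(0,T)$ be an atom of neither $\T^\la$ nor $\T^{\la'}$. The discrete gaps at the last grid point before $t$ converge to $\la-h(D_t^\la)$ and $\la'-h(D_t^{\la'})$. These limits therefore satisfy \eqref{comp}. Letting $t\downarrow0$ proves the claim.

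It follows that $\zeta$ is nondecreasing and that $\zeta(\la)/(\la-h(d_0))\in[0,1]$ is nonincreasing. In particular $\zeta$ is continuous. Thus
\[
h\big(d_0+K_0\T^\la\{0\}\big)-h(d_0)=\big(\la-h(d_0)\big)\Big(1-\frac{\zeta(\la)}{\la-h(d_0)}\Big)
\]
is continuous and nondecreasing in $\la$, and strictly increasing where it is positive. It tends to zero as $\la\downarrow h(d_0)$. For $\la\le h(d_0)$ we have $\T^\la\{0\}=0$ by Lemma~\ref{lem:foc}(b). Now apply Theorem~\ref{thm:main}(c). The last statement holds because multiplying $d$ and $\T$ by $a$ multiplies $J$ by $a^{1+\al}$.
\end{proof}

\section{Zero spread and price manipulation}\label{sec:zero}

In this section $\al=1$ and $d=0$. In the \emph{zero spread model}, purchases and sales move the same price. For a continuous inverse depth $k\ge0$ on $\TT$, the cost of a finite signed measure $\eta$ on $\TT$ and the value function are
\[
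J^k(\eta):=\frac12\iint k_{s\wedge t}\,G(|t-s|)\,\eta(ds)\,\eta(dt),\qquad U_k^\updownarrow(x):=\inf_{\eta(\TT)=x}J^k(\eta).
\]
On $\cA$ we have $J^K=J$. The model admits \emph{price manipulation} if some $\eta$ of total mass zero has negative cost. It admits \emph{transaction-triggered price manipulation} \citep{ASS} if, for some $x\ge0$, allowing sales lowers the minimal cost of buying $x$ shares. Both can occur for $k=K$.

\begin{theorem}[Duality between dynamic and zero spread]\label{thm:shadow}
Let Assumption~\ref{ass} hold with $\al=1$ and $d=0$. Let $\T^*$ be optimal in \eqref{U} for some $x>0$, and let $\tK$ be its shadow from Lemma~\ref{lem:shadow}.
\begin{enumerate}[(a)]
\item The function $\tK$ does not depend on $x$. We have $J^{\tK}(\mu)>0$ for every signed $\mu\ne0$, and $\T^*$ is the unique minimizer of $J^{\tK}$ among signed measures of mass $x$. So the zero spread model with $\tK$ admits neither kind of manipulation.
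\item We have
\begin{equation}\label{dual}
U(x)=\max_{0\le k\le K}U_k^\updownarrow(x),
\end{equation}
and $\tK|_\TT$ is the only maximizer.
\item The zero spread model with $K$ is free of transaction-triggered price manipulation if and only if $\tK=K$ on $\TT$. This holds if and only if
\begin{equation}\label{fred}
\int K_{s\wedge t}\,G(|t-s|)\,\T(ds)=1,\qquad t\in\TT,
\end{equation}
has a solution $\T\in\cA$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The quantities $\T^*$, $\la$, $Z$ and $Y$ are proportional to $x$, so $\tK$ does not depend on $x$. For every $t$ we have $\int\tK_{s\wedge t}G(|t-s|)\,\T^*(ds)=D_t+\tK_tY_t=\la$. Hence
\begin{equation}\label{expand}
J^{\tK}(\T^*+\mu)=J(\T^*)+\la\mu(\TT)+J^{\tK}(\mu).
\end{equation}
For $\eta=\T^*+\mu$, the left side of \eqref{ver} therefore equals $J^{\tK}(\mu)$. So $J^{\tK}(\mu)\ge0$. If equality holds, then $\mu$ is a block at $T$, with cost $K_T\mu\{T\}^2/2$, and so $\mu=0$. The rest follows from \eqref{expand}.

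(b) For $k\le K$ we have $U_k^\updownarrow(x)\le J^k(\T^*)\le J^K(\T^*)=U(x)$, with equality for $\tK$ by (a). Suppose equality holds for $k$. Since $J^k(\T^*)=\int kY\,d\T^*$ and $Y>0$ $\T^*$-almost everywhere, $k=K$ on the support. Since $\T^*$ minimizes $J^k$ among signed measures of mass $x$, the marginal cost $D_t+k_tY_t$ is constant on $\TT$. The constant is $\la$, as one sees on the support. Off the support $Y_t>0$, so $k_t=\tK_t$.

(c) The first equivalence follows from (a) and (b). If $\tK=K$ on $\TT$, then $\T^*/\la$ solves \eqref{fred}. Conversely, a solution in $\cA$ is $1$-stationary with $m\equiv1$. It is optimal for its mass by Theorem~\ref{thm:main}, and its shadow equals $K$ on $\TT$.
\end{proof}

The function $k\mapsto U_k^\updownarrow(x)$ is an infimum of linear functions. So \eqref{dual} is a concave maximization problem. On a grid, write $A(k)$ for the matrix with entries $k_{i\wedge j}G(|t_i-t_j|)$.

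\begin{corollary}[An exact semidefinite program]\label{cor:sdp}
In the setting of Theorem~\ref{thm:shadow}, let $\TT$ be a grid. Then
\[
2U(1)=\max\big\{\la\ge0\ :\ A(k)-\la\mathbf 1\mathbf 1^\top\succeq0\text{ for some }0\le k\le K\big\}.
\]
If the numbers $K_i$ and $G(|t_i-t_j|)$ are given rationals, $U(1)$ can be computed to accuracy $\ep$ in time polynomial in their encoding length and in $\log(1/\ep)$.
\end{corollary}

\begin{proof}
For feasible $(k,\la)$ and $\xi\in\cA(1)$ we have $\xi^\top A(K)\xi\ge\xi^\top A(k)\xi\ge\la$. The pair $(\tK,2U(1))$ is feasible by Theorem~\ref{thm:shadow}(a).

The ellipsoid method solves a rational semidefinite program in the stated time if its feasible set contains, and is contained in, balls whose radii have polynomial encoding length \citep{GLS}. Here $0\le k\le K$ and $0\le\la\le K_N$, which gives the outer ball. For the inner ball take $k_i=(i+1)\delta$ with $\delta=\min_iK_i/(N+2)$. Then $(k_{i\wedge j})\succeq\delta I/4$. The matrix $(G(|t_i-t_j|))$ has unit diagonal, and it is positive semidefinite by P\'olya's criterion, since $G$ is positive, convex and decreasing. By the Schur product theorem $A(k)\succeq\delta I/4$. So the feasible set contains a ball around $(k,\delta/(8N+8))$ with radius of order $\delta/(N+1)$.
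\end{proof}

Thus the matrices $A(K)$ form a class, in general indefinite, for which a semidefinite relaxation of quadratic minimization over the simplex is exact. Another such class is given by \citet{BDDK}.

\section{Examples}\label{sec:ex}

In this section $\al=1$, and strategies on a grid are written as vectors $\xi$ of trades.

\begin{example}[Power law decay]
Let $\TT=\{0,1,2\}$, $G(t)=1/(1+t)$, $d=0$ and $K=(2,8,1)$. With zero spread the round trip $(1,1,-2)$ costs $-4/3$, so $J$ is not convex on $\cA(x)$. The strategy $(1,0,4)$ has marginal costs $(14/3,17,14/3)$. By Theorem~\ref{thm:main} it is the optimal way to buy five shares. The shadow is $\tK=(2,11/6,1)$. Deepening the book at the unused date removes all manipulation.
\end{example}

We now drop log-convexity. With constant $K$, convex decreasing kernels cause no difficulty \citep{ASS}. With time-varying $K$ they do.

\begin{example}[Linear decay]\label{ex:linear}
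Let $\TT=\{0,1,2\}$, $G_0(t)=(1-t/2)^+$, $d=\delta G_0$ and $K=(k,3/2,1)$ with $k>17/4$. Then
\[
J(\xi)=\delta\Big(\xi_0+\frac{\xi_1}2\Big)+\frac k2\xi_0^2+\frac34\xi_1^2+\frac12\xi_2^2+\frac k2\xi_0\xi_1+\frac34\xi_1\xi_2 .
\]
The quadratic part equals $17/4-k<0$ at the round trip $(1,-3,2)$. So no optimal strategy uses all three dates. If $\xi_2=0$, the cost is at least $3x^2/4$, which is worse than buying everything at the end. Minimizing over the two remaining edges gives
\[
U(x)=\frac{x^2}2-\max\Big\{\frac{((x-\delta)^+)^2}{2k+2},\ \frac{((x-2\delta)^+)^2}{32}\Big\}.
\]
The first term belongs to $\xi_0=(x-\delta)^+/(k+1)$, $\xi_1=0$. The second belongs to $\xi_0=0$, $\xi_1=(x-2\delta)^+/4$.

Take $k=24$ and $\delta=1$. At time $0$ the investor waits for $x\le1$, buys for $1<x<6$, and waits again for $x>6$. For $x=6$ there are two optimal strategies. Patterns of this kind are known for stochastic liquidity \citep{FSU19}; here liquidity is deterministic.

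Take $k=24$ and $\delta=0$. The optimal strategy is $(0,x/4,3x/4)$. By the proof of Theorem~\ref{thm:shadow}(b), only the profile $(15/2,3/2,1)$ could attain $U(x)$ in \eqref{dual}. Since $15/2>17/4$, this profile admits price manipulation and has value $-\infty$. So the duality fails.
\end{example}

Copies of this example can be coupled through the tail of the kernel.

\begin{theorem}[Convex decay: NP-hardness]\label{thm:hard}
Let $\al=1$ and $d=0$. The following problem is NP-hard. Given integer dates, positive rationals $K_i$, a piecewise linear, convex, nonincreasing kernel $G\ge0$ with $G(0)=1$ and rational data, and a rational $u$, decide whether $U(1)\le u$. All numbers are encoded in binary.
\end{theorem}

\begin{proof}
We reduce from the independent set problem. Take a graph on $\{1,\dots,n\}$ with adjacency matrix $(w_{ab})$ and independence number $\iota$.

\emph{One block.} Consider Example~\ref{ex:linear} with $k=15$ and $\delta=0$, so that $U(x)=15x^2/32$. On the orthant, $J_{15}$ has minimum $-120$, attained exactly at
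\[
(0,4,12)+s\,(1,-4,3),\qquad s\in\{0,1\}.
\]
The marginal cost at the unused date is $30$ for $s=0$ and $75/4$ for $s=1$, and both exceed $15$. On the two used dates the quadratic form is positive definite. Also $J(\xi)\ge\|\xi\|^2/2$ on the orthant. Hence there is an absolute constant $c_*>0$ such that $J_{15}+120$ is at least $c_*$ times the squared distance to the set of minimizers.

\emph{The instance.} Give vertex $a$ the dates $T_a,T_a+1,T_a+2$, where $T_a=3(a+2na^2)$, and shift time so that the first date is $0$. The lags $\ell_{ab}=T_b-T_a$, $a<b$, are distinct multiples of $3$. Indeed $\ell_{ab}/3$ determines $b-a$ by reduction modulo $2n$, and then $b+a$. In decreasing order of the lags, define
\[
\gamma_{ab}:=w_{ab}+8\sum_{\ell_{a'b'}>\ell_{ab}}\gamma_{a'b'},\qquad\text{and put}\quad g(t):=\sum_{a<b}\gamma_{ab}\,(\ell_{ab}-1-t)^+ .
\]
Then $0\le\gamma_{ab}\le9^{n^2}$, and $g$ is convex and nonincreasing. We use the kernel $G_0+\ep g$ and, in block $a$, the inverse depths $(15+\ep c_a,3/2,1)$. The numbers $c_a$ and $\ep>0$ are chosen below. Dividing the kernel and multiplying $K$ by $1+\ep g(0)$ gives $G(0)=1$ without changing the cost. We can write
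\[
J_{15}=Q_0+\ep Q_1+\ep^2Q_2,
\]
where $Q_0$ is the sum of the $n$ block functions and $Q_1,Q_2$ are quadratic forms. Let $\xi^s$, $s\in\{0,1\}^n$, be the minimizers of $Q_0$.

\emph{The coupling.} The coefficient of $s_as_b$ in $Q_1(\xi^s)$ is
\[
\sum_{i,j=0}^2e_if_j\,g(\ell_{ab}+j-i),\qquad e=(15,-6,3),\quad f=(1,-4,3).
\]
A term of $g$ with a shorter lag contributes nothing. The term with lag $\ell_{ab}$ contributes only through $(i,j)=(2,0)$, and gives $3\gamma_{ab}$. A term with a longer lag is affine on $[\ell_{ab}-2,\ell_{ab}+2]$. Since $\sum f_j=0$, $\sum jf_j=2$ and $\sum e_i=12$, it gives $-24\gamma_{a'b'}$. The coefficient is therefore $3w_{ab}$, and
\[
Q_1(\xi^s)=q+\sum_a\Big(l_a+\frac{c_a}2\Big)s_a+3\sum_{a<b}w_{ab}s_as_b .
\]
The rationals $q$ and $l_a$ do not depend on $(c_a)$ and are computable in polynomial time. Choose $c_a=-2(l_a+1)$. Then $\min_sQ_1(\xi^s)=q-\iota$.

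\emph{The error.} Compute an integer $M\ge|q|+n+\max_a|c_a|$, of polynomial length, such that
\[
|Q_1(\xi)-Q_1(\xi^s)|\le M(r+r^2),\qquad|Q_2(\xi)|\le M(1+r^2),\qquad r=\|\xi-\xi^s\|,
\]
for all $\xi$ and $s$. Given $\xi\ge0$, let $\xi^s$ be the nearest minimizer of $Q_0$. For $\ep\le\min\{1,c_*/(4M)\}$ we get
\[
J_{15}(\xi)\ge-120n+\ep Q_1(\xi^s)+\tfrac12c_*r^2-\ep Mr-\ep^2M .
\]
Evaluating at the best $\xi^s$ gives a matching upper bound. So, with an absolute constant $C$,
\[
\big|\min J_{15}+120n-\ep(q-\iota)\big|\le CM^2\ep^2 .
\]
Take $\ep=c/M^2$ with a small absolute rational constant $c$. Then all $K_i$ are positive and the error is below $\ep/4$. For $1\le j\le n$ we thus have $\iota\ge j$ if and only if $\min J_{15}\le-120n+\ep(q-j+\frac12)$. The right side is negative, and $\min J_{15}=\min_x(U(1)x^2-15x)=-225/(4U(1))$. So this is a rational upper bound on $U(1)$.
\end{proof}

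The reduction needs $U(1)$ to polynomially many digits, which is the accuracy that Corollary~\ref{cor:sdp} achieves for log-convex kernels. It says nothing about approximation to a fixed relative accuracy.

\section{Conclusion}\label{sec:concl}

Time-varying depth can destroy the convexity of execution costs. For bounded log-convex decay and linear or concave power impact, the execution problem still has a unique solution, which is characterized by the first order condition and has a single barrier. For linear impact in an undisturbed book, the trading-dependent spread has the same effect as extra depth at the times when the investor waits. Convex decay, which suffices for constant liquidity, does not guarantee any of this. Kernels that are singular at zero, stochastic liquidity, price signals and risk aversion are not covered by our results.

\appendix
\section{Proofs of the technical lemmas}\label{app}

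\begin{proof}[Proof of Lemma~\ref{lem:psi}]
For $\al=1$ we have $\Psi=(v-u)^2/(2(\ell-u))$, which is convex. Let $\al<1$. Put $f=\ell-h$ and
\[
\phi(z):=\frac{f(z)}{h'(z)}=\frac{\ell z^{1-\al}-z}\al,\qquad\Phi(u,v):=\Psi(u,v)+u-v=\frac1{f(u)}\int_v^uf(z)\,dz .
\]
In the interior of the domain, $\Phi_v=-f(v)/f(u)$ and $\Phi_u=1+\Phi/\phi(u)$. Hence
\[
\Phi_{vv}=\frac{f(v)}{\phi(v)f(u)}>0,\qquad\Phi_{uv}=-\frac{f(v)}{\phi(u)f(u)},\qquad\Phi_{uu}=\frac{\phi(u)+(1-\phi'(u))\Phi}{\phi(u)^2}.
\]
The determinant of the Hessian is $f(v)/(\phi(v)\phi(u)^2f(u)^2)$ times
\[
f(u)\phi(u)-f(v)\phi(v)+\big(1-\phi'(u)\big)\int_v^uf(z)\,dz=\int_v^uf(z)\big(\phi'(z)-\phi'(u)\big)dz .
\]
Here we used $(f\phi)'=f(\phi'-1)$. The last integral is nonnegative because $\phi$ is concave. So $\Psi$ is convex in the interior, and by continuity on the whole domain.

Fix $a\in[0,d_0]$ and let $\psi(r):=\Psi(a+r(u-a),a+r(v-a))$ for $r\in[0,1]$. This function is convex with $\psi(0)=0$. So $\psi(1)\ge2\psi(1/2)$, with equality only if $\psi$ is linear. From $\Psi(u,v)\le|v-u|\,|h(v)-h(u)|/f(u)$ we get $\psi(r)=o(r)$ as $r\to0$. If $u\ne v$, then $\psi(1)>0$, so $\psi$ is not linear. The minimum over $a$ is attained, and hence $R_\ell(u,v)>0$.
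\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Take the grid $t_i=iT/n$, and let $\lfloor t\rfloor$ be the last grid point not after $t$. Define $X^n=(D^n,E^n)$ like $X$, with $d_t$ replaced by $d_{\lfloor t\rfloor}$ and $G(t-s)$ by $G(\lfloor t\rfloor-\lfloor s\rfloor)$. Then $X^n\to X$ uniformly. For large $n$ all values of $X^n$ lie in a fixed compact subset of the domain of $\Psi$. We still have $D^n_\tau\ge\kappa\,\T\{\sigma<\tau\}$.

Let $X_i^-$ and $X_i^+$ be the values of $X^n$ before and after all trades in the cell $\{\lfloor t\rfloor=t_i\}$. Applying \eqref{avg} to both coordinates gives $X_i^-=p_i(a_i,a_i)+\sum_{j<i}p_{ij}X_j^+$. Equivalently,
\[
(1+p_i)X_i^-=2p_i\,\frac{X_i^-+(a_i,a_i)}2+\sum_{j<i}p_{ij}X_j^+ .
\]
The weights on the right add up to $1+p_i$. By Jensen's inequality,
\[
\Psi(X_i^-)+p_iR_\ell(X_i^-)\le\sum_{j<i}p_{ij}\Psi(X_j^+).
\]
So the $i$th entry of $(I-P)(\Psi(X_j^+))_j$ is at most $\Psi(X_i^+)-\Psi(X_i^-)-p_iR_\ell(X_i^-)$. Multiplying by the nonnegative matrix $L$, we obtain
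\begin{equation}\label{disc}
\Psi(X_i^+)+\sum_{j\le i}G_{ij}\,p_jR_\ell(X_j^-)\le\sum_{j\le i}G_{ij}\big(\Psi(X_j^+)-\Psi(X_j^-)\big).
\end{equation}
Since $G_{ii}=1$, we may replace $\Psi(X_i^+)$ on both sides by $\Psi(X^n_\tau)$, for any $\tau$ in the $i$th cell.

There is no decay within a cell. If we parametrize the cell by the atomless measure $\T+\mu^++\mu^-$, then $X^n$ is a Lipschitz path with $dX^n=(K\,d\T,d\mu)$. As $D^n$ is nondecreasing there, $h(D^n)$ is absolutely continuous. The function $\Psi$ is continuously differentiable in the variables $(h(u),v)$, also at $u=0$. So the chain rule applies, and the right side of \eqref{disc} becomes
\[
\int_{\sigma<\tau}G(\lfloor t\rfloor-\lfloor s\rfloor)\big[\Psi_u(X^n_\sigma)K_s\,d\T_\sigma+\Psi_v(X^n_\sigma)\,d\mu_\sigma\big].
\]
Now let $n\to\infty$. By \eqref{partials}, $\Psi_v(X^n)$ is bounded, and $|\Psi_u(X^n_\sigma)|$ is at most a constant times the $\T$-integrable function $h'(\kappa\,\T\{\sigma'<\sigma\})$. So the integral converges to the right side of \eqref{chain}. On the left of \eqref{disc} we use $R_\ell\ge0$ and $p_j\ge1-e^{-\theta T/n}$. The function $s\mapsto R_\ell(X_s)$ is bounded and has at most countably many discontinuities. Hence the resulting Riemann sums converge to $\theta\int_0^tG(t-s)R_\ell(X_s)\,ds$.
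\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Abi Jaber et al.(2025)]{ABDNT} Abi Jaber, E., A. Bondi, N. De Carvalho, E. Neuman and S. Tuschmann (2025). Fredholm approach to nonlinear propagator models. arXiv:2503.04323.

\bibitem[Abi Jaber and Neuman(2022)]{AN} Abi Jaber, E. and E. Neuman (2022). Optimal liquidation with signals: the general propagator case. arXiv:2211.00447.

\bibitem[Alfonsi et al.(2010)]{AFS} Alfonsi, A., A. Fruth and A. Schied (2010). Optimal execution strategies in limit order books with general shape functions. \emph{Quant. Finance} 10, 143--157.

\bibitem[Alfonsi and Infante Acevedo(2014)]{AIA} Alfonsi, A. and J. Infante Acevedo (2014). Optimal execution and price manipulations in time-varying limit order books. \emph{Appl. Math. Finance} 21, 201--237.

\bibitem[Alfonsi et al.(2012)]{ASS} Alfonsi, A., A. Schied and A. Slynko (2012). Order book resilience, price manipulation, and the positive portfolio problem. \emph{SIAM J. Financial Math.} 3, 511--533.

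\bibitem[Bank and Fruth(2014)]{BF} Bank, P. and A. Fruth (2014). Optimal order scheduling for deterministic liquidity patterns. \emph{SIAM J. Financial Math.} 5, 137--152.

\bibitem[Blekherman et al.(2026)]{BDDK} Blekherman, G., S. S. Dey, A. Dunbar and B. Kocuk (2026). Copositive matrices with ordered off-diagonal entries. arXiv:2605.15970.

\bibitem[Bouchaud et al.(2004)]{BGPW} Bouchaud, J.-P., Y. Gefen, M. Potters and M. Wyart (2004). Fluctuations and response in financial markets: the subtle nature of `random' price changes. \emph{Quant. Finance} 4, 176--190.

\bibitem[Brezis and Oswald(1986)]{BO} Brezis, H. and L. Oswald (1986). Remarks on sublinear elliptic equations. \emph{Nonlinear Anal.} 10, 55--64.

\bibitem[Chordia et al.(2001)]{CRS} Chordia, T., R. Roll and A. Subrahmanyam (2001). Market liquidity and trading activity. \emph{J. Finance} 56, 501--530.

\bibitem[Cl\'ement and Nohel(1981)]{CN} Cl\'ement, P. and J. A. Nohel (1981). Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels. \emph{SIAM J. Math. Anal.} 12, 514--535.

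\bibitem[Fruth et al.(2014)]{FSU14} Fruth, A., T. Sch\"oneborn and M. Urusov (2014). Optimal trade execution and price manipulation in order books with time-varying liquidity. \emph{Math. Finance} 24, 651--695. arXiv:1109.2631.

\bibitem[Fruth et al.(2019)]{FSU19} Fruth, A., T. Sch\"oneborn and M. Urusov (2019). Optimal trade execution in order books with stochastic liquidity. \emph{Math. Finance} 29, 507--541.

\bibitem[Gatheral et al.(2012)]{GSS} Gatheral, J., A. Schied and A. Slynko (2012). Transient linear price impact and Fredholm integral equations. \emph{Math. Finance} 22, 445--474.

\bibitem[Gr\"otschel et al.(1988)]{GLS} Gr\"otschel, M., L. Lov\'asz and A. Schrijver (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

\bibitem[Hey et al.(2025)]{HMMW} Hey, N., I. Mastromatteo, J. Muhle-Karbe and K. Webster (2025). Trading with concave price impact and impact decay: theory and evidence. \emph{Oper. Res.} 73.

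\bibitem[Kallsen and Muhle-Karbe(2010)]{KMK} Kallsen, J. and J. Muhle-Karbe (2010). On using shadow prices in portfolio optimization with transaction costs. \emph{Ann. Appl. Probab.} 20, 1341--1358.

\bibitem[Kaluza(1928)]{Kaluza} Kaluza, T. (1928). \"Uber die Koeffizienten reziproker Potenzreihen. \emph{Math. Z.} 28, 161--170.

\bibitem[Krasnosel'skii(1964)]{Kras} Krasnosel'skii, M. A. (1964). \emph{Positive Solutions of Operator Equations}. Noordhoff.

\bibitem[Lee(2026)]{Lee} Lee, M. (2026). Price manipulation in nonlinear transient impact models: rigidity before memory and complete positivity after memory. arXiv:2609.02447.

\bibitem[Obizhaeva and Wang(2013)]{OW} Obizhaeva, A. and J. Wang (2013). Optimal trading strategy and supply/demand dynamics. \emph{J. Financial Markets} 16, 1--32.

\bibitem[Titchmarsh(1926)]{Titch} Titchmarsh, E. C. (1926). The zeros of certain integral functions. \emph{Proc. London Math. Soc.} 25, 283--302.

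\bibitem[T\'oth et al.(2011)]{Toth} T\'oth, B. et al. (2011). Anomalous price impact and the critical nature of liquidity in financial markets. \emph{Phys. Rev. X} 1, 021006.

\bibitem[Yinjun-Wang and Udell(2026)]{YU} Yinjun-Wang, V. and M. Udell (2026). Convex modeling of price cross-impact over time. arXiv:2609.04712.

\bibitem[Zacher(2008)]{Zacher} Zacher, R. (2008). Boundedness of weak solutions to evolutionary partial integro-differential equations with discontinuous coefficients. \emph{J. Math. Anal. Appl.} 348, 137--149.

\end{thebibliography}
\end{document}
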